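# ON THE PRICE OF ADAPTATION FOR EFFICIENT ESTIMATES OF THE INTEGRAL OF A SQUARED DENSITY DERIVATIVE

Claude

*Autonomous unpublished manuscript*

Efromovich and Low showed that estimation of $\int (f^{(k)})^2$, for a periodic density of unknown Lipschitz order $\alpha$, carries a penalty when $k<\alpha\le 2k+1/4$, while one estimate is first-order efficient for all larger $\alpha$. We show that the penalty does not stop at $2k+1/4$. Above this value it is paid in the excess of the mean squared error over the information bound. An estimate whose excess has the optimal order for one smoothness loses a factor $(\ln n)^{4(\alpha-k)/(4\alpha+1)}$ for every smaller $\alpha>k$, and a single estimate loses no more than this for any $\alpha>k$.

More generally, we find the order of the best excess risk over a Lipschitz class under any attainable bound $\varepsilon_n\le 1/n$ on the excess over a smoother class. At $\alpha=2k+1/4$, with $n\varepsilon_n\to0$, it is $n^{-1}\sqrt{\ln(1/(n\varepsilon_n))}$. For bounded densities in a Sobolev ball we also find the exact constant, provided that $\varepsilon_n$ is of smaller order than the nonadaptive rate for that ball.

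## 1. Introduction

Let $X^n=(X_1,\dots,X_n)$ be a sample from a density $f$ on $[0,1]$, extended with period 1. For a fixed integer $k\ge0$ we estimate $\theta(f)=\int_0^1[f^{(k)}(x)]^2dx$. The Lipschitz class $\mathscr L(\alpha,L)$ consists of the densities with $|f^{(l)}(x)-f^{(l)}(y)|\le L|x-y|^{\alpha-l}$, where $l=\lfloor\alpha\rfloor$. For $\alpha>k$ put
$$\beta_k=2k+\tfrac14,\qquad p=p(\alpha)=\frac{4(\alpha-k)}{4\alpha+1},\qquad r_n(\alpha)=n^{-2p}.$$
The *excess risk* of an estimate $\hat\theta$ is
$$\mathcal E_n(\hat\theta,f)=E_f\big(\hat\theta-\theta(f)\big)^2-4n^{-1}\operatorname{Var}_f f^{(2k)}(X_1),\tag{1.1}$$
and $\mathcal E_n(\hat\theta,\mathscr F)$ is its supremum over a class $\mathscr F$. For classes of smoothness less than $\beta_k$ we omit the variance term, so that $\mathcal E_n$ is the ordinary risk.

Bickel and Ritov (1988) showed that, with $\alpha$ known, efficient estimation is possible for $\alpha>\beta_k$, and that the optimal rate is $r_n(\alpha)$ otherwise. They conjectured that knowledge of $\alpha$ is unnecessary. Efromovich and Low (1996a) gave one projection estimate with excess $o(1/n)$ for all $\alpha>\beta_k$, but refuted the rest of the conjecture. For $k<\alpha<\beta_k<\beta$ their Proposition reads
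$$n\,\mathcal E_n(\hat\theta,\mathscr L(\beta,1))\to0\ \Longrightarrow\ n\,\mathcal E_n(\hat\theta,\mathscr L(\beta_k,1))\to\infty,\tag{1.2}$$
$$n\,\mathcal E_n(\hat\theta,\mathscr L(\beta,1))\le C\ \Longrightarrow\ \mathcal E_n(\hat\theta,\mathscr L(\alpha,1))\ge c\,(n^{-2}\ln n)^{p}.\tag{1.3}$$

We replace these implications by one inequality, valid for every pair $k<\alpha\le\beta$, and we construct an estimate which attains it. This gives the speed of divergence in (1.2), and it shows that adaptation has a price throughout the regular case $\alpha>\beta_k$. The excess separates efficient estimates by powers of $n$: for the projection estimate just mentioned it is of order $n^{-1}(\ln n)^{-4k-1}$ already at the uniform density.

The rate in (1.3) is attained in Gaussian models by Efromovich and Low (1996b), Laurent and Massart (2000) and Cai and Low (2006). For densities and $k=0$ it is attained by Laurent (2005) and Giné and Nickl (2008). Liu, Mukherjee, Robins and Tchetgen Tchetgen (2021) and Cleanthous, Georgiadis and Lepski (2024) treat other functionals and classes. Klemelä (2006) obtained an exact adaptive constant in white noise over $l_4$ bodies. As far as we know, in the regular case this literature goes no further than first-order efficiency.

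Closest to our criterion are Butucea and Meziani (2011), who give upper bounds for the excess risk in a Gaussian sequence model with known smoothness. For second-order efficiency in another semiparametric problem, see Dalalyan, Golubev and Tsybakov (2006).

Like Efromovich and Low (1996a), we treat periodic densities only. Over Lipschitz classes we obtain exact orders; the exact constants are for Sobolev balls.

## 2. Main results

Write $\kappa=4k+1$, $e_j(x)=e^{2\pi ijx}$ and $\omega_j=2\pi|j|$, with $0^0=1$. The Fourier coefficients of $\phi$ are $\phi[j]$, and $\|\phi\|$ is its $L_2[0,1]$ norm.

We begin with the estimate. It depends on a number $\varepsilon_n$, the excess we are willing to tolerate for very smooth densities. We assume that
$$\ell n^{-2}\le\varepsilon_n\le n^{-1},\qquad \ell=\exp\sqrt{\ln n}.\tag{2.1}$$
For integers $m\ge1$ set
$$J_m=\big(n^2\varepsilon_ne^{\sqrt m}\big)^{1/\kappa},\qquad x_m=(2\sqrt m+8\ln m)^{1/2}.$$
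Let $\Gamma$ be the set of pairs $\gamma=(m,s)$ with $J_m^\kappa\le n^2/\ell$, $s\le\ln\ln n$ and $s\in\{1/m,2/m,\dots,m^2/m\}\cup\{\ln\ln n\}$. Define
$$w_{\gamma j}=(1-|j/J_m|^{2s})_+,\qquad K_\gamma=\sum_j\omega_j^{2k}w_{\gamma j}e_j,\qquad \sigma_\gamma^2=\binom n2^{-1}\|K_\gamma\|^2,$$
$$U_\gamma=\binom n2^{-1}\sum_{i<l}K_\gamma(X_i-X_l),\qquad \hat q^{\,2}=\sum_{|j|\le\ell^{1/4}}\Big|\frac1n\sum_ie_j(X_i)\Big|^2.$$
With $\tau=\sqrt{\varepsilon_n}/\ln^2n$, the estimate is
$$\tilde\theta_n=\tau\ln\sum_{\gamma\in\Gamma}\exp\{(U_\gamma-\hat q\sigma_\gamma x_m)/\tau\}.\tag{2.2}$$
This is a smoothed version of the penalized maximum of Laurent and Massart (2000), with weights of the form used by Donoho and Nussbaum (1990). Its risk is described by
$$\psi_n(\alpha,\varepsilon)=\Big[n^{-2}\ln\big(e+r_n(\alpha)/\varepsilon\big)\Big]^{p(\alpha)}.$$

**THEOREM 1.** *For every $\alpha>k$ and $L>0$ there are $C$ and $n_0$ such that, for $n\ge n_0$ and $\varepsilon_n$ satisfying (2.1),*
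$$\mathcal E_n(\tilde\theta_n,\mathscr L(\alpha,L))\le C\,[\varepsilon_n+\psi_n(\alpha,\varepsilon_n)].$$

No estimate achieves a better trade-off.

**THEOREM 2.** *Let $k<\alpha\le\beta$ and $L>0$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $\varepsilon\ge n^{-2}$ and every estimate $\hat\theta$,*
$$\mathcal E_n(\hat\theta,\mathscr L(\beta,L))\le\varepsilon\ \Longrightarrow\ \mathcal E_n(\hat\theta,\mathscr L(\alpha,L))\ge c\,\psi_n(\alpha,\varepsilon).$$

The choice $\varepsilon=C/n$ gives (1.3). There are two further consequences.

(a) *The regular case.* Taking $\alpha=\beta\ge\beta_k$ and $\varepsilon_n=r_n(\beta)$ shows that the minimax excess for known $\beta$ has order $r_n(\beta)$. An estimate which attains this order for one $\beta$ has excess at least $c(n^{-2}\ln n)^{p(\alpha)}$ for every $\alpha\in(k,\beta)$. With $\varepsilon_n=\ell n^{-2}$, the estimate (2.2) attains this order for all $\alpha>k$ and $L>0$ at once.

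(b) *The critical case.* Here $p(\beta_k)=1/2$. If $\beta>\beta_k$ and $n\mathcal E_n(\hat\theta,\mathscr L(\beta,L))\le\delta_n\to0$, then
$$n\,\mathcal E_n(\hat\theta,\mathscr L(\beta_k,L))\ge c\sqrt{\ln(1/\delta_n)}.$$
Whenever the constraint can be met at all, (2.2) with $\varepsilon_n=\delta_n/n$ attains both bounds up to constant factors. This is the sharp form of (1.2).

To give constants, put $|f|_\alpha^2=\sum_j\omega_j^{2\alpha}|f[j]|^2$. Let $\mathscr W=\mathscr W(\alpha,L,M)$ be the class of densities with $|f|_\alpha^2\le L$ and $f\le M$, and set
$$c_*=(1-p)^{p-2}\Big[\frac{2}{\pi(2\alpha+2k+1)}\Big]^p,\qquad C_*=c_*\sup_{f\in\mathscr W}\,(L-|f|_\alpha^2)^{2-2p}\|f\|^{2p}.$$

**THEOREM 3.** *Let $\alpha>k$, $L>0$ and $M>1$. Suppose that (2.1) holds and $\varepsilon_n=o(r_n(\alpha))$. Then*
$$\limsup_{n\to\infty}\ \mathcal E_n(\tilde\theta_n,\mathscr W)/\psi_n(\alpha,\varepsilon_n)\le C_*.\tag{2.3}$$
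*Conversely, suppose that estimates $\hat\theta_n$ satisfy, for some $\beta>k$,*
$$\limsup_{n\to\infty}\ \mathcal E_n(\hat\theta_n,\mathscr L(\beta,L'))/\varepsilon_n<\infty\quad\text{for every }L'>0.\tag{2.4}$$
*Then*
$$\liminf_{n\to\infty}\ \mathcal E_n(\hat\theta_n,\mathscr W)/\psi_n(\alpha,\varepsilon_n)\ge C_*.\tag{2.5}$$

By Theorem 2, (2.4) can hold only if $r_n(\beta)=O(\varepsilon_n)$. In that case $\tilde\theta_n$ satisfies it, by Theorem 1.

For $\varepsilon_n=\ell n^{-2}$ the bound (2.3) becomes $(C_*+o(1))[(2-2p)n^{-2}\ln n]^p$ for all $\alpha,L,M$. On no ball can this be improved by an estimate whose excess is at most $r_n(\beta)n^{o(1)}$ on every $\mathscr L(\beta,L')$. To see this, apply (2.5) with $\varepsilon_n=n^{\delta-2}$ and let $\delta\downarrow0$.

## 3. Risk of the estimate

The error of (2.2) is a linear statistic of size $n^{-1/2}$ plus a remainder. In the regular case the Cauchy–Schwarz bound for their covariance is much larger than the excess we want to prove. The smoothing of the maximum and the polynomial form of $1-w_{\gamma j}$ are used to control this covariance.

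Throughout, $n$ is large, $\varepsilon=\varepsilon_n$, $r=r_n(\alpha)$, $\lambda=\ln(e+r/\varepsilon)$ and $\psi=r\lambda^p$. Note that $1\le\lambda\le3\ln n$. We use the following conventions.

- Constants $c,C$ depend only on fixed parameters.
- The letter $\zeta$ denotes any nonrandom quantity of order $\ell^{-c}$. It absorbs powers of $\ln n$.
- An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$. All random variables in this section are bounded by a power of $n$, so such complements contribute negligibly to expectations.
- We write $\bar h=h-E_fh(X_1)$ and $q=\|f\|\ge1$.

We need two known inequalities. A martingale started at 0, with increments bounded by $B$ and total conditional variance at most $v$, exceeds $x$ in modulus with probability at most $2\exp\{-x^2/(2v+2Bx/3)\}$ [Freedman (1975)]. This includes Bernstein's inequality. Next, let $Z=\sup_\phi\sum_{l\le i}\phi(X_l)$ over a countable class of centered functions with $|\phi|\le B$ and variance at most $v$. Then
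$$Z\le EZ+\sqrt{2y(iv+2B\,EZ)}+By/3$$
with probability at least $1-e^{-y}$ [Bousquet (2002)].

For an even real kernel $K$ put
$$\bar K(x,y)=K(x-y)-K*f(x)-K*f(y)+\textstyle\int(K*f)f,$$
$$S_i(x)=\sum_{l\le i}\bar K(x,X_l),\qquad D=\binom n2^{-1}\sum_{i<l}\bar K(X_i,X_l).$$
The next lemma follows the martingale method of Houdré and Reynaud-Bouret (2003), keeping the exact Gaussian exponent.

**LEMMA 1.** *Let $f\le M$ and $\ell\le J^\kappa\le n^2/\ell$.*

(i) *If $h$ is a real trigonometric polynomial of degree at most $J$, then w.o.p. $|n^{-1}\sum_i\bar h(X_i)|\le\zeta J^{1/4}n^{-1/2}\|h\|$.*

(ii) *Let $K$ have degree at most $J$, with $0\le K[j]\le\omega_j^{2k}$ and $\|K\|^2\ge J^\kappa/\ln^5n$. Put $\sigma^2=\|K\|^2/\binom n2$. Then w.o.p., for all $i\le n$,*
$$\|S_i\|_\infty\le CJ^{2k}(\sqrt{nJ}+J)\ln^2n\le\zeta n\|K\|,\qquad \|S_i\|_{L_2(f)}\le(q\sqrt i+\zeta\sqrt n)\|K\|.\tag{3.1}$$
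*Moreover $ED^2\le q^2\sigma^2$, and*
$$P(|D|>q\sigma x)\le4e^{-x^2/2},\qquad 0\le x\le\ln n.\tag{3.2}$$

*The same bounds hold when the terms involving $X_1$ are deleted from the sums.*

PROOF. Take $y=\ln^2n$. Since $\|h\|_\infty\le(2J+1)^{1/2}\|h\|$, Bernstein's inequality bounds the mean in (i) by $Cy(n^{-1/2}+J^{1/2}/n)\|h\|$. Both $J^{-1/4}$ and $J^{1/4}n^{-1/2}$ are at most $\zeta$, and (i) follows.

For fixed $x$, $\bar K(x,X_l)$ has variance at most $CJ^{4k+1}$ and modulus at most $CJ^{2k+1}$. The sup norm of $S_i$ is at most twice its maximum modulus on a grid of $O(J)$ points. Bernstein's inequality therefore gives the first part of (3.1).

By Young's inequality, $E\bar K^2(X_1,X_2)\le\int(K^2*f)f\le q^2\|K\|^2$. This bounds $ED^2$ and gives $E\|S_i\|_{L_2(f)}\le q\sqrt i\|K\|$. The norm $\|S_i\|_{L_2(f)}$ is the supremum of $\sum_{l\le i}\overline{K*(\bar gf)}(X_l)$ over $\|g\|_{L_2(f)}\le1$. These summands have variance at most $CJ^{4k}$ and modulus at most $C\|K\|$. By Bousquet's inequality the norm exceeds its mean by at most
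$$Cy\big(J^{2k}\sqrt n+n^{1/4}\|K\|\big)\le\zeta\sqrt n\|K\|.$$
Altogether, (3.1) fails with probability at most $Cn^3e^{-y}$.

Finally, $\binom n2D=\sum_iS_{i-1}(X_i)$ is a martingale. Replace its $i$th increment by 0 whenever $S_{i-1}$ violates (3.1). The new increments are bounded by $\zeta n\|K\|$, and their conditional variances add up to at most $(1+\zeta)\binom n2q^2\|K\|^2$. Hence the probability in (3.2) is at most $2\exp\{-x^2/(2+\zeta+\zeta x)\}+Cn^3e^{-y}$, which proves (3.2). Deleting $X_1$ changes nothing in the argument. ∎

Let $\mathscr B(\alpha,M)$ be the class of densities with $f\le M$ and $\sum_{|j|\ge J}|f[j]|^2\le MJ^{-2\alpha}$ for all $J\ge1$. Each Lipschitz or Sobolev class above is contained in such a class. The bias of $U_\gamma$ is $-b_\gamma$, where
$$b_\gamma=\sum_j\omega_j^{2k}(1-w_{\gamma j})|f[j]|^2.$$

**LEMMA 2.** *Let $\alpha>k$, assume (2.1), and put $\rho=\min_\gamma\{b_\gamma+q\sigma_\gamma(x_m+1)\}$. Uniformly over $f\in\mathscr B(\alpha,M)$,*
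$$\mathcal E_n(\tilde\theta_n,f)\le(\rho+C\sqrt\varepsilon)^2+\zeta(\rho^2+r).$$

PROOF. On $\Gamma$ we have $m\le4\ln^2n$. Thus $|\Gamma|\le C\ln^6n$ and $x_m\le C\sqrt{\ln n}$. Also $w_{\gamma j}\ge c/m$ for $|j|\le J_m/2$, so Lemma 1 applies to each $K_\gamma$.

*Step 1: Decomposition.* Set
$$H=n^{2/(4\alpha+1)},\quad J_+=\max(J_m,H),\quad \rho_1=\rho+\sqrt\varepsilon+\sqrt r,\quad \mu_\gamma=b_\gamma+\sigma_\gamma+\rho_1.$$
Since $H^{\kappa/2}/n=H^{-2(\alpha-k)}=\sqrt r$, we have
$$J_+^{\kappa/2}/n\le\mu_\gamma\ln^3n.\tag{3.3}$$
Let $\mathcal D$ and $\mathcal D_H$ be the Fourier multipliers $\omega_j^{2k}$ and $\omega_j^{2k}1\{|j|\le H\}$. Put
$$u=\mathcal D_Hf,\qquad T_\gamma\phi=K_\gamma*\phi-\mathcal D_H\phi,\qquad h_\gamma=T_\gamma f,$$
$$\mathcal N_\gamma(\phi)^2=\sum_{|j|\le H}(1-w_{\gamma j})|\phi[j]|^2+\sum_{|j|>H}|\phi[j]|^2.$$
Summation over dyadic blocks gives $\mathcal N_\gamma(f^{(k)})^2\le b_\gamma+C\sqrt r\le C\mu_\gamma$. The multiplier of $T_\gamma$ vanishes for $|j|>J_+$, and its modulus is at most $\omega_j^{2k}$ times the weight in $\mathcal N_\gamma^2$. Therefore
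$$\|h_\gamma\|\le CJ_+^k\mu_\gamma^{1/2},\qquad \Big|\int h_\gamma\phi\Big|\le CJ_+^k\mu_\gamma^{1/2}\mathcal N_\gamma(\phi),\qquad \|T_\gamma\phi\|\le CJ_+^{2k}\mathcal N_\gamma(\phi).\tag{3.4}$$

Let $F(y)=\tau\ln\sum_\gamma e^{y_\gamma/\tau}$. Hoeffding's decomposition gives $\tilde\theta_n-\theta(f)=\Lambda+F(Y)$, where
$$\Lambda=\frac2n\sum_i\bar u(X_i),\qquad Y_\gamma=-b_\gamma+\frac2n\sum_i\bar h_\gamma(X_i)+D_\gamma-\hat q\sigma_\gamma x_m.$$
A superscript $\circ$ will mean that the terms involving $X_1$ are deleted from all sums, including those in $\hat q$, with the normalizing factors unchanged.

The triangle inequality gives $|\hat q-\hat q^\circ|\le2\ell^{1/8}/n$. Bernstein's inequality gives, w.o.p.,
$$|\hat q-q|\le C\big(\ell^{1/8}n^{-1/2}\ln n+\ell^{-\alpha/4}\big)\le\zeta.$$
By Lemma 1(i), (3.3) and (3.4), the linear terms in $Y_\gamma$ and $Y^\circ_\gamma$ are at most $\zeta\mu_\gamma$ in modulus w.o.p. By (3.1), so is $D_\gamma-D_\gamma^\circ$. Thus w.o.p. both $Y$ and $Y^\circ$ belong to the box
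$$\mathcal Y=\{y:\ |y_\gamma+b_\gamma-D_\gamma^\circ+q\sigma_\gamma x_m|\le\zeta\mu_\gamma\ \text{for all }\gamma\}.$$

*Step 2: Size of the remainder.* Let the index $*$ attain the minimum in $\rho$, and put
$$G=\max_\gamma\big[D_\gamma^\circ-q\sigma_\gamma(x_m-1/\ln n)\big]_+,\qquad G'=b_*+q\sigma_*x_*+|D_*^\circ|.$$
Then $EG'^2\le\rho^2$. Integrating (3.2) and using $\sigma_\gamma^2\le C\varepsilon e^{\sqrt m}$, we get
$$EG^2\le C\sum_\gamma\sigma_\gamma^2e^{-x_m^2/2}+O(n^{-2})\le C\varepsilon\sum_m(m^2+1)m^{-4}\le C\varepsilon.$$
For every $y\in\mathcal Y$,
$$y_\gamma\le G-\frac{\mu_\gamma-\rho_1}{2\ln n}+\zeta\rho_1,\qquad y_*\ge-G'-\zeta\rho_1.\tag{3.5}$$
Since $0\le F(y)-\max_\gamma y_\gamma\le\tau\ln|\Gamma|\le\sqrt\varepsilon$, it follows that
$$[EF(Y)^2]^{1/2}\le\rho+C\sqrt\varepsilon+\zeta\rho_1.\tag{3.6}$$

If $\alpha<\beta_k$, then $E\Lambda^2\le Cn^{-1}(1+H^{4k-2\alpha})\ln n\le\zeta r$, and the lemma follows. From now on $\alpha\ge\beta_k$. By (3.6) it remains to prove that
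$$|E\Lambda^2-4n^{-1}\operatorname{Var}_f\mathcal Df(X_1)|\le\zeta r,\qquad |E\Lambda F(Y)|\le\zeta\rho_1^2.\tag{3.7}$$

*Step 3: A product estimate.* Fix $\phi=\bar uf$. Let $\Pi$ be the projection on the frequencies $|j|>H$, and put $\|g\|_{\rm A}=\sum_j|g[j]|$. Write $g=g^{\rm lo}+g^{\rm hi}$ for the splitting at frequency $H/2$. Dyadic summation and $\alpha-2k\ge1/4$ give
$$\|\bar u\|_{\rm A}+\|f^{\rm lo}\|_{\rm A}\le CH^{1/4},\qquad \|f^{\rm hi}\|+\|u^{\rm hi}\|+\|\Pi\mathcal Df\|\le CH^{2k-\alpha}.$$
The product $\bar u^{\rm lo}f^{\rm lo}$ has degree at most $H$. Hence
$$\|\Pi\phi\|\le\|u^{\rm hi}f+\bar u^{\rm lo}f^{\rm hi}\|\le CH^{1/4+2k-\alpha}.\tag{3.8}$$
The variances of $\mathcal Df(X_1)$ and $u(X_1)$ therefore differ by at most
$$2\|\Pi\phi\|\,\|\Pi\mathcal Df\|+M\|\Pi\mathcal Df\|^2\le CH^{1/4+4k-2\alpha}=CnrH^{-1/4}.$$
This is the first part of (3.7).

Now put $\nu_j=(1-w_{\gamma j})^{1/2}=\min(1,|j/J_m|^s)$ and $\mathcal N^0(g)^2=\sum_j\nu_j^2|g[j]|^2$. We have $\nu_0=0$ and $\nu_{i+j}\le2^s(\nu_i+\nu_j)$. Young's inequality for sequences yields
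$$\mathcal N^0(\phi)\le2^s\big[\mathcal N^0(u)\|f^{\rm lo}\|_{\rm A}+\mathcal N^0(f^{\rm lo})\|\bar u\|_{\rm A}\big]+\|\bar u\|_{\rm A}\|f^{\rm hi}\|.$$
Here $2^s\le\ln n$, $\mathcal N^0(f^{\rm lo})\le\mathcal N^0(u)\le CH^kb_\gamma^{1/2}$ and $H^{2k-\alpha}\le H^k\mu_\gamma^{1/2}$. Together with (3.8) this gives
$$\mathcal N_\gamma(\phi)\le CH^{k+1/4}\mu_\gamma^{1/2}\ln n.\tag{3.9}$$

*Step 4: The covariance.* We expand $F$ in one observation, as is done for Gaussian approximation of maxima by Chernozhukov, Chetverikov and Kato (2013). By symmetry, and because $Y^\circ$ is independent of $X_1$,
$$E\Lambda F(Y)=2E\,\bar u(X_1)[F(Y)-F(Y^\circ)].$$
With $S_\gamma(x)=\sum_{i\ge2}\bar K_\gamma(x,X_i)$, the increment is
$$\Delta_\gamma=Y_\gamma-Y_\gamma^\circ=\frac2n\bar h_\gamma(X_1)+\binom n2^{-1}S_\gamma(X_1)-(\hat q-\hat q^\circ)\sigma_\gamma x_m.\tag{3.10}$$
The derivatives $\partial_\gamma F$ are positive and add up to 1. The Hessian of $F$ lies between 0 and $\tau^{-1}\operatorname{diag}(\partial_\gamma F)$.

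Put $Z=\rho_1+2(G+G'+2\rho_1)\ln n$, which does not depend on $X_1$. If $\mu_\gamma>Z$, then (3.5) gives $y_\gamma-y_*\le-\rho_1$ on $\mathcal Y$, so $\partial_\gamma F\le e^{-\ln^2n}$ there.

Let $E'$ denote integration over $X_1$ only, and let $\Xi=\binom n2^{-1}\sum_{i\ge2}\overline{\mathcal D_H\phi}(X_i)$. Since $E\sum_\gamma\partial_\gamma F(Y^\circ)\,\Xi=E\Xi=0$, we may subtract $\Xi$ from each first-order term. Taylor's formula then gives
$$|E\Lambda F(Y)|\le2E\sum_{\gamma:\,\mu_\gamma\le Z}\Big\{\big|E'[\bar u(X_1)\Delta_\gamma]-\Xi\big|+\tau^{-1}E'\big[|\bar u(X_1)|\Delta_\gamma^2\big]\Big\}+O(n^{-3}).\tag{3.11}$$
We claim that w.o.p. the expression in braces is at most $\zeta\mu_\gamma^2$.

By (3.10) and $E|\bar u(X_1)|\le C$, its first term is at most
$$\frac2n\Big|\int h_\gamma\phi\Big|+\binom n2^{-1}\Big|\sum_{i\ge2}\overline{T_\gamma\phi}(X_i)\Big|+\frac{C\ell^{1/8}\mu_\gamma\ln n}{n}.$$
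By (3.4), (3.9) and Lemma 1(i), the first two summands are w.o.p. at most $Cn^{-1}J_+^{2k+1/4}\mu_\gamma\ln n$ and $\zeta n^{-3/2}J_+^{3k+1/2}\mu_\gamma^{1/2}$. Both are at most $\zeta\mu_\gamma^2$ by (3.3). So is the third, because $1/n\le\ell^{-1/2}\mu_\gamma$.

For the second term in braces, note that w.o.p.
$$\int|\bar u|S_\gamma^2f\le nJ_m^\kappa\ln^Cn.$$
If $k\ge1$, then $J_m\le n$, and this follows from the sup norm bound in (3.1). If $k=0$, then $u$ is a Fourier partial sum of a bounded function, so $\|\bar u\|_\infty\le C\ln n$, and we use the $L_2(f)$ bound in (3.1). Consequently, by (3.3) and (3.4),
$$E'\big[|\bar u(X_1)|\Delta_\gamma^2\big]\le\Big(\frac{J_+^{2k+1/4}\mu_\gamma}{n^2}+\frac{J_m^\kappa}{n^3}+\frac{\ell^{1/4}\mu_\gamma^2}{n^2}\Big)\ln^Cn\le\frac{\mu_\gamma^2\ln^{C}n}{n}.$$
Since $n\tau\ge\ell^{1/2}/\ln^2n$, the claim follows.

The right-hand side of (3.11) is thus at most $\zeta|\Gamma|EZ^2+O(n^{-3})\le\zeta\rho_1^2$. This proves (3.7) and the lemma. ∎

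PROOF OF THEOREM 1. Let $J^*=(n^2/\lambda)^{1/(4\alpha+1)}$. Take the least $m$ with $J_m\ge J^*$, and take $s=\ln\ln n$. Then $\gamma=(m,s)\in\Gamma$. As $s\ge\alpha-k+1$, dyadic summation gives $b_\gamma\le CJ_m^{-2(\alpha-k)}\le C\sqrt\psi$.

If $m=1$, then $\sigma_\gamma(x_m+1)\le C\sqrt\varepsilon$. If $m>1$, then
$$\varepsilon e^{\sqrt m}\le e\,(J^*)^\kappa/n^2=e\,r\lambda^{p-1}.$$
In this case $\sqrt m\le1+\lambda$, so $x_m^2\le C\lambda$ and $\sigma_\gamma^2(x_m+1)^2\le C\psi$. In both cases $\rho^2\le C(\varepsilon+\psi)$, and Lemma 2 applies. ∎

PROOF OF (2.3). Put $d=\alpha-k$ and
$$I(s)=\int_0^1x^{4k}(1-x^{2s})^2dx=\frac{8s^2}{\kappa(\kappa+2s)(\kappa+4s)}.$$
For $s$ in a compact subset of $(0,\infty)$ we have $\sigma_\gamma^2\sim2I(s)(2\pi J_m)^\kappa/(\pi n^2)$. Define
$$\Psi(A,q,\lambda)=\min_{w>0}\Big\{Aw^{-2d}+\frac{2q}{n}\Big(\frac{I(d)\lambda}{\pi}\Big)^{1/2}w^{\kappa/2}\Big\}.\tag{3.12}$$
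At the minimum the ratio of the first term to the second is $\kappa/(4d)$. Since $p=4d/(\kappa+4d)$, this gives
$$\Psi(A,q,\lambda)^2=c_*A^{2-2p}q^{2p}(\lambda/n^2)^p.\tag{3.13}$$

Fix $\xi>0$. The Fejér mean $f^N$ of degree $N$ of any $f\in\mathscr W$ belongs to $\mathscr W$. Choose $N$ so that $\|f\|\le\|f^N\|+\xi$ for all $f\in\mathscr W$, and put $A=L-|f^N|_\alpha^2+\xi$. For $s\ge d+\xi$,
$$b_\gamma\le(2\pi J_m)^{-2d}\Big[\sum_{|j|>N}\omega_j^{2\alpha}|f[j]|^2+L(N/J_m)^{2\xi}\Big]\le A(2\pi J_m)^{-2d}.$$

Take the least $m$ for which $2\pi J_m$ is at least the minimizer in (3.12). That minimizer has order $J^*$, and now $\lambda\to\infty$. Hence $\sqrt m\sim\lambda$, $J_m/J_{m-1}\to1$ and $x_m+1\sim\sqrt{2\lambda}$, uniformly in $f$. Also $\Gamma$ contains a pair $(m,s)$ with $d+\xi\le s\le d+2\xi$. Therefore
$$\rho^2\le(1+o(1))\,\frac{I(d+2\xi)}{I(d)}\,\Psi(A,\|f^N\|+\xi,\lambda)^2.$$
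Since $\varepsilon+r=o(\psi)$, Lemma 2 and (3.13) give (2.3) on letting $\xi\downarrow0$. ∎

## 4. Lower bounds

We use priors with random signs and a truncated second moment, as in Ingster and Suslina (2003). They are combined with the change of measure behind the constrained risk inequality of Brown and Low (1996). First, however, the term of order $1/n$ must be removed from the risk. We do this with the identity underlying the van Trees inequality [see Gill and Levit (1995)], applied along a path which is least favorable to a high order.

All densities in this section are smooth, and $\mathcal E_n(\hat\theta,f)$ is given by (1.1). Omitting the variance term can only increase it. We write $\theta(\phi)=\|\phi^{(k)}\|^2$ for any smooth $\phi$.

**LEMMA 3.** *Let the density $f_0$ be a strictly positive trigonometric polynomial, and let $\delta>0$. There are an integer $N$, a polynomial path $t\mapsto f_t$ through $f_0$ of trigonometric polynomials of degree at most $N$, and prior densities $\varpi_n$ on intervals $[-t_n,t_n]$ with $t_n\to0$, which have the following property.*

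*For every estimate $\hat\theta$ there is a function $W=W(t,X^n)$ such that, for every smooth periodic $\eta$ with $\|\eta\|_\infty\le1/2$ and $\eta[j]=0$ for $|j|\le2N$, the functions $f_{t,\eta}=f_t(1+\eta)$, $|t|\le t_n$, are densities and*
$$\int E_{f_{t,\eta}}\big(W-\theta(f_t\eta)\big)^2\varpi_n(t)\,dt\le\sup_{|t|\le t_n}\mathcal E_n(\hat\theta,f_{t,\eta})+Cn^{\delta-2}+Cn^{-1}\|\eta^{(2k)}\|^2.\tag{4.1}$$

PROOF. Fix an integer $m\ge1/\delta$ and put $\Phi(f)=f\,(\mathcal Df-\theta(f))$. Let $\phi_0=f_0$, and let $(i+1)\phi_{i+1}$ be the coefficient of $t^i$ in $\Phi(\sum_{l\le i}t^l\phi_l)$. The $\phi_i$ are trigonometric polynomials. Since $\int\Phi(f)=\theta(f)(1-\int f)$, induction shows that $\int\phi_i=0$ for $i\ge1$.

Set $f_t=\sum_{i\le m}t^i\phi_i$, and let $N$ bound the degrees of these $\phi_i$. For small $t$ this is a positive density, and $\partial_tf_t=\Phi(f_t)+O(|t|^m)$. Thus, uniformly on $[0,1]$,
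$$s_t:=\partial_t\ln f_t=\mathcal Df_t-\theta(f_t)+O(|t|^m).\tag{4.2}$$
The function $f_t\eta$ has no frequencies $|j|\le N$. So $f_{t,\eta}$ is a density and $\theta(f_{t,\eta})=\theta(f_t)+\theta(f_t\eta)$. Its score in $t$ is $s_t$, whatever $\eta$ is.

Take $t_n=n^{-1/(2m+2)}$ and $\varpi_n(t)=t_n^{-1}\cos^2(\pi t/(2t_n))$, whose Fisher information is $\pi^2/t_n^2$. Define
$$S=\sum_is_t(X_i)+\frac{\varpi_n'(t)}{\varpi_n(t)},\qquad W=\hat\theta-\theta(f_t)-\frac{2S}{n}.$$
We may assume that $\hat\theta$ is square integrable. Under the joint law of $(t,X^n)$, integration by parts in $t$ gives
$$E[(\hat\theta-\theta(f_{t,\eta}))S]=E\,\partial_t\theta(f_{t,\eta})=2E\operatorname{Cov}(\mathcal Df_{t,\eta},s_t).$$
Also $ES^2=nE\operatorname{Var}(s_t)+\pi^2/t_n^2$. Here variances and covariances refer to one observation from $f_{t,\eta}$. Expanding the square, we find that the left-hand side of (4.1) equals
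$$\int\Big[\mathcal E_n(\hat\theta,f_{t,\eta})+\frac4n\operatorname{Var}(\mathcal Df_{t,\eta}-s_t)\Big]\varpi_n(t)\,dt+\frac{4\pi^2}{n^2t_n^2}.$$
By (4.2) and Leibniz's rule, the variance is at most $C(t_n^{2m}+\|\eta^{(2k)}\|^2)$. Finally, $t_n^{2m}/n=(nt_n)^{-2}\le n^{\delta-2}$. ∎

Below, $\mathbb P_0$ is the law of $(t,X^n)$ when $\eta=0$, and $\mathbb P_1$ is the law of $(t,\eta,X^n)$ when $\eta$ is drawn from a prior independently of $t$. Let $Z$ be the likelihood ratio of $(t,X^n)$ under these two laws. An independent copy of $\eta$ is denoted by $\eta'$.

PROOF OF THEOREM 2. Let $f_0$ be any strictly positive trigonometric polynomial in $\mathscr L(\alpha,L')\cap\mathscr L(\beta,L')$ for some $L'<L$. The uniform density will do. Apply Lemma 3 with $\delta<1-p$. For large $n$, all $f_t$ with $|t|\le t_n$ belong to both classes with radius $(L+L')/2$.

Take a nonzero $h\in C^\infty$ with support in $(0,1)$, and put
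$$v=\big\lceil(n^2/\lambda)^{1/(4\alpha+1)}\big\rceil,\qquad h_v=\frac{d}{dx}\prod_{j=1}^{2N}\Big(\frac{d^2}{dx^2}+\frac{\omega_j^2}{v^2}\Big)h.$$
With independent symmetric signs $a_i$, let
$$\eta(x)=c_0v^{-\alpha}\sum_{i=0}^{v-1}a_ih_v(vx-i).$$
Integration by parts gives $\eta[j]=0$ for $|j|\le2N$. Uniformly in $\varepsilon\ge n^{-2}$, we have $v\to\infty$ and $h_v\to h^{(4N+1)}$ together with all derivatives.

For each fixed $l$, $\|(f_t\eta)^{(l)}\|_\infty\le Cc_0v^{l-\alpha}$. Hence $f_{t,\eta}\in\mathscr L(\alpha,L)$ if $c_0$ is small. By Leibniz's rule,
$$\theta(f_t\eta)\ge cv^{-2(\alpha-k)}\ge c\sqrt\psi.$$
Moreover $n^{-1}\|\eta^{(2k)}\|^2\le Cv^{-1/2}\psi$. For small $c_0$ the disjoint supports of the bumps give
$$\mathbb E_0Z^2=E\Big(1+\int f_t\eta\eta'\Big)^n\le\big[\cosh(Cc_0^2nv^{-2\alpha-1})\big]^v\le e^{\lambda/2}.$$

Let $R=\max\{0,\mathcal E_n(\hat\theta,\mathscr L(\alpha,L))\}$. We use (4.1) both for the random $\eta$ and for $\eta=0$, together with $\mathbb E_1W=\mathbb E_0WZ$. This gives
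$$c\sqrt\psi\le\mathbb E_1\theta(f_t\eta)\le[R+o(\psi)]^{1/2}+\big[e^{\lambda/2}\big(\min(\varepsilon,R)+Cn^{\delta-2}\big)\big]^{1/2}.$$
Since $e^{\lambda/2}\le2+\sqrt{r/\varepsilon}$, we have
$$e^{\lambda/2}\min(\varepsilon,R)\le2R+\sqrt{rR},\qquad e^{\lambda/2}n^{\delta-2}=O(n^{\delta-1-p})=o(r).$$
As $r\le\psi$, we conclude that $\psi\le C(R+\sqrt{\psi R})+o(\psi)$. Hence $R\ge c\psi$. ∎

The densities used in this proof converge uniformly to $f_0$. Theorem 2 therefore remains true in any fixed sup norm neighborhood of such an $f_0$. In particular, the penalty is not caused by the vanishing of the information bound at the uniform density.

PROOF OF (2.5). Fix a strictly positive trigonometric polynomial density $f_0$ with $\max f_0<M$ and $|f_0|_\alpha^2<L$. Fix also $0<A<L-|f_0|_\alpha^2$ and $0<\xi<1/2$. Apply Lemma 3 with $\delta<8\xi^2(1-p)$, and put
$$q=\|f_0\|,\qquad z^2=2(1-2\xi)\lambda,\qquad \Psi=\Psi(A,q,(1-2\xi)\lambda).$$
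Let $2\pi J$ be the corresponding minimizer in (3.12). Then $z\to\infty$, and $J$ has order $(n^2/\lambda)^{1/(4\alpha+1)}$.

*Step 1: The prior.* Let $K[j]=\omega_j^{2k}(1-|j/J|^{2d})_+$ for $|j|>2N$, and $K[j]=0$ otherwise. Put
$$\sigma^2=\binom n2^{-1}\|K\|^2,\quad \mu=q\sigma z,\quad y_j=\frac{\mu K[j]}{q^2\|K\|^2},\quad Q(\phi)=\sum_jK[j]\,|\phi[j]|^2.$$
Thus $\mu$ is asymptotic to the second term in (3.12). With independent symmetric signs $a_j$, let
$$\eta(x)=\sum_{j>0}\sqrt{2y_j}\,(a_j\cos2\pi jx+a_{-j}\sin2\pi jx).$$
The coefficients $\eta[j]$ are uncorrelated and $|\eta[j]|^2=y_j$.

We have $q^2\sum_jK[j]y_j=\mu$. Riemann sums give
$$q^2\sum_j\omega_j^{2\alpha}y_j\sim\frac{\mu(2\pi J)^{2d}}{I(d)}\int_0^1x^{4k+2d}(1-x^{2d})\,dx=\frac{\kappa}{4d}\,\mu(2\pi J)^{2d}\sim A.$$
Where $y_j>0$ we have $\omega_j^{2k}=K[j]+(2\pi J)^{-2d}\omega_j^{2\alpha}$, so $q^2\sum_j\omega_j^{2k}y_j\sim\Psi$. Since $E|(f_0\eta)[j]|^2=\sum_l|f_0[l]|^2y_{j-l}$, the means of
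$$|f_0\eta|_\alpha^2,\qquad\theta(f_0\eta),\qquad Q(f_0\eta),\qquad Q(f_0(\eta+\eta'))$$
are asymptotic to $A$, $\Psi$, $\mu$ and $2\mu$, respectively.

Changing one sign alters each of these four quantities by a fraction $O(1/J)$ of its mean. By the bounded differences inequality, a relative deviation of $J^{-1/4}$ has probability at most $2e^{-c\sqrt J}$. Hoeffding's inequality on a grid gives $\|\eta\|_\infty\le\|\eta\|\ln n=O(J^{-\alpha}\ln n)$ w.o.p.

On polynomials $\phi$ of degree at most $3J$, each of the forms $|\phi|_\alpha^2$, $\theta(\phi)$ and $Q(\phi)$ is at most $C\|\phi\|^2/\|\eta\|^2$ times the corresponding mean. So a change of argument of norm $o(\|\eta\|)$ is negligible. In particular, we may replace $f_0$ by $f_t$ and add the term $f_t\eta\eta'$.

Consequently there is an event $\Omega$ of overwhelming prior probability on which, uniformly in $|t|\le t_n$,
$$\|\eta\|_\infty\to0,\qquad|f_t\eta|_\alpha^2\to A,\qquad\theta(f_t\eta)\sim\Psi,\qquad Q(f_{t,\eta})\sim\mu.\tag{4.3}$$
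Likewise, w.o.p. for the pair $(\eta,\eta')$,
$$Q\big(f_t(1+\eta)(1+\eta')\big)\sim2\mu.\tag{4.4}$$
The prior defining $\mathbb P_1$ is the law of $\eta$ given $\Omega$. Under it $f_{t,\eta}\in\mathscr W$, because $|f_{t,\eta}|_\alpha^2=|f_t|_\alpha^2+|f_t\eta|_\alpha^2$.

*Step 2: The truncated second moment.* Let $U$ be the U-statistic with kernel $K(x-y)$, and let $B=\{U\le(1+\xi)\mu\}$.

Consider a sample from a density $g$ with $\|g-f_0\|_\infty\to0$ and $Q(g)\le3\mu$. Then $U$ has mean $Q(g)$. Since $\|K*g\|^2\le CJ^{2k}\mu$, Lemma 1(i) shows that the linear part of $U$ is $o(\mu)$ w.o.p. By (3.2), for fixed $x>0$,
$$P_g(|U-Q(g)|>x\mu)\le\exp\{-(x^2+o(1))z^2/2\}.\tag{4.5}$$
Here the exceptional probabilities are absorbed because $z^2\le6\ln n$. In particular, (4.3) gives $\mathbb P_1(B)\to1$.

Put $\chi=\int f_t\eta\eta'$ and $g=f_t(1+\eta)(1+\eta')/(1+\chi)$. With $E$ taken over $t$ and the unconditioned signs,
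$$\mathbb E_0Z^21_B=P(\Omega)^{-2}E\big[1\{\eta,\eta'\in\Omega\}(1+\chi)^nP_g(B)\big].\tag{4.6}$$
Fix $t$ and $\eta\in\Omega$. Then $\chi$ is a linear form in the signs of $\eta'$, with variance
$$\sum_jy_j|(f_t\eta)[j]|^2=\frac{\mu\,Q(f_t\eta)}{q^2\|K\|^2}\sim\frac{2z^2}{n^2}.$$
Hence $E[1\{\eta\in\Omega\}e^{ln\chi}]\le\exp\{(l^2+o(1))z^2\}$ for $l=1,2$.

By the case $l=2$ and the Cauchy–Schwarz inequality, the pairs violating (4.4) contribute $o(1)$ to (4.6). For the other pairs, (4.5) gives $P_g(B)\le\exp\{-((1-\xi)^2+o(1))z^2/2\}$. Now $1-(1-\xi)^2/2<1/2+\xi$, so the case $l=1$ yields
$$\mathbb E_0Z^21_B\le e^{(1/2+\xi)z^2}=e^{(1-4\xi^2)\lambda}.$$

*Step 3: Conclusion.* All $f_t$ lie in one class $\mathscr L(\beta,L')$. By (2.4) and (4.1) with $\eta=0$, $\mathbb E_0W^2\le C(\varepsilon+n^{\delta-2})$. Therefore
$$(\mathbb E_1|W|1_B)^2\le C(\varepsilon+n^{\delta-2})(r/\varepsilon)^{1-4\xi^2}\le Cr\big[(\varepsilon/r)^{4\xi^2}+n^{\delta-8\xi^2(1-p)}\big]=o(\Psi^2).$$
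With (4.3) and $\mathbb P_1(B)\to1$, this gives
$$\big[\mathbb E_1(W-\theta(f_t\eta))^2\big]^{1/2}\ge\mathbb E_1\big[(\theta(f_t\eta)-W)1_B\big]\ge(1-o(1))\Psi.$$
The last two terms in (4.1) are $o(\Psi^2)$, since $n^{\delta-2}=o(r)$ and $n^{-1}\|\eta^{(2k)}\|^2\le CJ^{-1/2}\Psi^2$. Averaging (4.1) over the prior and using (3.13), we obtain
$$\liminf_{n\to\infty}\ \mathcal E_n(\hat\theta_n,\mathscr W)/\psi\ge c_*A^{2-2p}\|f_0\|^{2p}(1-2\xi)^p.$$

Let $\xi\downarrow0$ and $A\uparrow L-|f_0|_\alpha^2$. Finally, for any $f\in\mathscr W$, a mixture of a Fejér mean of $f$ with the uniform density is an allowed choice of $f_0$. It satisfies $|f_0|_\alpha\le|f|_\alpha$, and $\|f_0\|$ can be made arbitrarily close to $\|f\|$. This proves (2.5) and completes the proof of Theorem 3. ∎

## REFERENCES

BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

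BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

BUTUCEA, C. and MEZIANI, K. (2011). Quadratic functional estimation in inverse problems. *Stat. Methodol.* **8** 31–41. arXiv:0902.2309.

CAI, T. T. and LOW, M. G. (2006). Optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **34** 2298–2325.

CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41** 2786–2819.

CLEANTHOUS, G., GEORGIADIS, A. G. and LEPSKI, O. V. (2024). Adaptive estimation of the $\mathbb L_2$-norm of a probability density and related topics, I and II. arXiv:2405.16515 and arXiv:2405.16527.

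DALALYAN, A. S., GOLUBEV, G. K. and TSYBAKOV, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* **34** 169–201.

DONOHO, D. and NUSSBAUM, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* **6** 290–323.

EFROMOVICH, S. and LOW, M. (1996a). On Bickel and Ritov's conjecture about adaptive estimation of the integral of the square of density derivative. *Ann. Statist.* **24** 682–686.

EFROMOVICH, S. and LOW, M. (1996b). On optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **24** 1106–1125.

FREEDMAN, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GINÉ, E. and NICKL, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* **14** 47–61.

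HOUDRÉ, C. and REYNAUD-BOURET, P. (2003). Exponential inequalities, with constants, for U-statistics of order two. In *Stochastic Inequalities and Applications* 55–69. Birkhäuser, Basel.

INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

KLEMELÄ, J. (2006). Sharp adaptive estimation of quadratic functionals. *Probab. Theory Related Fields* **134** 539–564.

LAURENT, B. (2005). Adaptive estimation of a quadratic functional of a density by model selection. *ESAIM Probab. Stat.* **9** 1–18.

LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

LIU, L., MUKHERJEE, R., ROBINS, J. M. and TCHETGEN TCHETGEN, E. (2021). Adaptive estimation of nonparametric functionals. *J. Mach. Learn. Res.* **22**. arXiv:1608.01364.
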